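# Linear-Size Mixed Integer Formulations for Structural Vulnerability Assessment

Claude

*Autonomous unpublished manuscript*

**Abstract**—The β-vertex disruptor problem asks for the fewest nodes whose removal leaves at most a fraction β of all node pairs connected. For an undirected network with n nodes and m edges, Dinh and Thai gave an exact mixed integer program with n binary variables and O(mn) constraints. Later compact models reduce the number of constraints to Θ(n²), but still have a variable for every node pair.

In this paper, we give an exact formulation with the same n binary variables, O(n log(2 + m/n)) continuous variables and constraints, and O(m + n) nonzero coefficients. All its data are integers of magnitude O(n³). For fixed 0 < β < 1, we also prove worst-case lower bounds for formulations with no other integer variables. Some trees need Ω(n) inequalities. If the data are polynomially bounded integers and n ≤ m ≤ n^{2−ε} for a fixed ε > 0, some networks need Ω(m) nonzeros. The improvement is in size; we do not claim a stronger linear relaxation or faster solution times.

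## I. INTRODUCTION

A communication or power network can be split into small pieces by the failure of a few well-placed nodes. Dinh et al. [1] proposed to quantify this risk by the size of a smallest *β-vertex disruptor*, a node set whose removal brings the fraction of connected pairs down to β or less. The critical node detection problem (k-CND) of Arulselvan et al. [2] is the budgeted counterpart: remove k nodes so that as few pairs as possible stay connected. Both problems are NP-hard, and integer programming is the usual way to solve them exactly.

The size of the programs is a persistent obstacle. The model in [2] has Θ(n³) triangle inequalities. Dinh and Thai [3] proved that O(mn) of them suffice, and that only the n removal variables need to be integral. Veremyev, Boginski and Pasiliao [4] obtained models with Θ(n²) variables and constraints, and this approach was developed further in [5], [6]. All these models record the status of each node pair, so they are at least quadratic even on a tree. The model of Di Summa, Grosso and Locatelli [7] has a non-polynomial number of constraints, which are separated as needed. To our knowledge, no exact formulation of subquadratic size has been published for pairwise connectivity in general graphs.

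There is also a generic route. A Boolean circuit can be turned into a linear system in which only the inputs are declared binary [8], [9], so one could simulate a connectivity algorithm. This costs constraints for every gate. It would yield size O(m + n) only from a linear-size circuit for counting connected pairs, and we know of no such circuit.

In this paper, we dispense with the pair variables. Table I summarizes the outcome.

| Formulation | Binary variables | Continuous variables | Constraints |
|---|---|---|---|
| Triangle model [2], [3] | Θ(n²) | none | Θ(n³) |
| Sparse metric [3] | n | Θ(n²) | O(mn) |
| MIP_flow (Theorem 1) | n | m + 3n | 8m + 6n + 2 |
| MIP_deg (Theorem 2) | n | O(n log(2 + m/n)) | O(n log(2 + m/n)) |

TABLE I: Exact formulations for undirected networks. Both new models have O(m + n) nonzeros. The models of [4] have Θ(n²) variables and constraints.

When m = O(n), the size falls from quadratic to linear. On dense networks, the number of constraints falls from Θ(n²) to O(n log n), which is far below the number of edges.

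Two ideas are involved. First, a single inequality forces each residual component to gather its whole size at its lowest-numbered node. Second, another single inequality forces continuous variables to spell out the residual degrees of all nodes in binary form. This allows us to impose the Laplacian equations of the residual network without any per-edge constraint.

Several ingredients are borrowed. Shen, Smith and Goli [10] used linear programming duality to model the number of components and the largest component size after node deletions. Component representatives appear in [11]. We linearize products as in Glover [12]. Describing a convex curve by repeated folding goes back to Ben-Tal and Nemirovski [13] and Kaibel and Pashkovich [14]. For the parabola it is the sawtooth construction of Yarotsky [15], which Beach, Hildebrand and Huchette [16] use with binary variables for the folds. Our lower bound on inequalities uses the hiding sets of Kaibel and Weltge [17].

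**Organization.** Section II fixes notation and recalls the triangle model. Section III presents the two formulations, proves them exact, and discusses their relaxations. Section IV contains the lower bounds, and Section V concludes.

## II. PRELIMINARIES

Let G = (V, E) be a simple undirected graph with V = [1..n], n ≥ 2, and m edges. Node i has neighbor set N(i) and degree deg(i). The pairwise connectivity of a graph H is

$$\mathcal P(H)=\sum_C\binom{|C|}{2},$$

where C ranges over the components of H. Given 0 ≤ β ≤ 1, put $K=\lfloor\beta\binom n2\rfloor$. A set S ⊆ V is a *β-vertex disruptor* if $\mathcal P(G_{[V\setminus S]})\le K$.

We encode S by s ∈ {0,1}ⁿ, with $s_i=1$ if i is removed. Throughout, $a_i$ abbreviates $1-s_i$, and $H=G_{[V\setminus S]}$ is the residual network. An *exact formulation* is a linear system in s and further continuous variables such that a binary s extends to a solution if and only if S is a β-vertex disruptor. The least number of inequalities in such a system is essentially the separation complexity studied in [9]. A constraint |u| ≤ v stands for two linear inequalities.

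The triangle model IP_vd of [3] has a binary variable $d_{ij}=d_{ji}$ for each pair of distinct nodes:

$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_i s_i &&&(1)\\
\text{subject to}\quad&d_{ij}\le s_i+s_j,&&(i,j)\in E,&(2)\\
&d_{ik}\le d_{ij}+d_{jk},&&i,j,k\text{ distinct},&(3)\\
&\textstyle\sum_{i<j}d_{ij}\ge(1-\beta)\binom n2,&&&(4)\\
&s_i\le d_{ij},&&i\ne j.&(5)
\end{aligned}$$

The sparse metric formulation relaxes $d_{ij}$ to [0,1] and keeps, for each pair, only the triangles through neighbors of its lower-degree node. Theorem 1 of [3] shows that the optimum is still a minimum β-vertex disruptor.

We will use the Laplacian of H,

$$(\Delta y)_i=\sum_{j\in N(i)\setminus S}(y_i-y_j),\qquad i\in V\setminus S.$$

Since $y^{\top}\Delta y=\sum_{(i,j)\in E(H)}(y_i-y_j)^2$, we have Δy = 0 exactly when y is constant on each component. Since Δ is symmetric, Δy = b is solvable exactly when b sums to zero on each component.

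## III. LINEAR-SIZE FORMULATIONS

Subsection III-A gives the constraints that count connected pairs, and obtains a first formulation from them. Subsection III-B eliminates the per-edge variables and constraints. Subsection III-C relates the new models to the relaxation of IP_vd.

### A. Counting Pairs through Leaders

The *leader* ℓ(C) of a component C of H is its lowest-numbered node. Each node i has three continuous variables: a label $x_i$, a collected mass $z_i$, and a size estimate $t_i$. Both formulations minimize (1) over binary s and contain the constraints

$$\begin{aligned}
&0\le x_i\le i\,a_i,\qquad 0\le z_i\le t_i\le n\,a_i,&&i\in V,&(6)\\
&\textstyle\sum_i i\,z_i\le\sum_i x_i,&&&(7)\\
&\textstyle\sum_i(t_i-a_i)\le 2K.&&&(8)
\end{aligned}$$

They differ only in how they enforce the following two properties.

- **(A)** The vectors x and t are constant on every component of H.
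- **(B)** Every component C of H has $\sum_{i\in C}z_i=|C|$.

The *canonical values* of x, z, t are zero on S. For i in a component C they are $x_i=\ell(C)$ and $t_i=|C|$, with $z_i=|C|$ if i = ℓ(C) and $z_i=0$ otherwise.

**Lemma 1:** Let s be binary. If x, z, t satisfy (6), (7), (A) and (B), then $\sum_i(t_i-a_i)\ge2\mathcal P(H)$. The canonical values satisfy these four conditions and attain equality.

*Proof:* By (6), the three vectors vanish on S. Let C be a component with leader ℓ. Using (A), (6), (B) and z ≥ 0,

$$\sum_{i\in C}x_i=|C|\,x_\ell\le|C|\,\ell=\sum_{i\in C}\ell\,z_i\le\sum_{i\in C}i\,z_i .$$

Summing over the components gives the reverse of (7), so equality holds throughout for every C. In particular $\sum_{i\in C}(i-\ell)z_i=0$. Hence z vanishes on C∖{ℓ}, and $z_\ell=|C|$.

By (A) and (6), every i ∈ C has $t_i=t_\ell\ge z_\ell=|C|$. Therefore

$$\sum_i(t_i-a_i)\ge\sum_C|C|(|C|-1)=2\mathcal P(H).$$

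The second claim follows by substitution. ■

Property (B) will be certified by sending one unit from every surviving node to its leader. The next lemma provides such a flow with small values.

**Lemma 2:** For the canonical z, there is a vector p on V∖S such that $(\Delta p)_i=1-z_i$ and $0\le p_i\le n^2$ for all i ∈ V∖S, and $|p_i-p_j|\le n$ on every edge of H.

*Proof:* The right-hand side sums to zero on each component, so a solution p exists. Shift it on each component C so that $p_{\ell(C)}=0$. Every other node of C has $(\Delta p)_i=1>0$, so it does not minimize p over C. Thus p ≥ 0.

Let (u, v) be an edge of C with $p_u>p_v$, and let $T=\{i\in C: p_i>p_v\}$. The leader is not in T. Summing the equations over T gives

$$|T|=\sum_{(i,j)\in E(H):\ i\in T,\ j\notin T}(p_i-p_j).$$

Every term is positive, and $p_u-p_v$ is one of them. Hence $p_u-p_v\le n$. Following a path from the leader gives $p_i\le n^2$. ■

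Our first formulation, MIP_flow, has one free variable $f_{ij}=-f_{ji}$ per edge. It consists of (6)–(8) and

$$\begin{aligned}
&|x_i-x_j|\le n(s_i+s_j),\quad|t_i-t_j|\le n(s_i+s_j),&&(i,j)\in E,&(9)\\
&|f_{ij}|\le n\,a_i,\quad|f_{ij}|\le n\,a_j,&&(i,j)\in E,&(10)\\
&\textstyle z_i+\sum_{j\in N(i)}f_{ij}=a_i,&&i\in V.&(11)
\end{aligned}$$

**Theorem 1:** For every undirected graph G and every β ∈ [0,1], MIP_flow is an exact formulation. It has n binary variables, m + 3n continuous variables, 8m + 6n + 2 constraints, and O(m + n) nonzeros.

*Proof:* Consider a solution with s binary. Constraints (9) give (A). By (10), no flow uses an edge that meets S, so summing (11) over a component gives (B). Lemma 1 and (8) yield $\mathcal P(H)\le K$.

Conversely, let S be a disruptor and take the canonical values. By Lemma 1 they satisfy (6)–(8). They satisfy (9) because they are constant on components and lie in [0, n]. With p from Lemma 2, set $f_{ij}=p_i-p_j$ on the edges of H and $f_{ij}=0$ on the other edges. Then (10) and (11) hold.

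Finally, (6) has 5n inequalities, (7) and (8) have one each, (9) and (10) have 4m each, and (11) has n equations. Each variable $f_{ij}$ occurs in O(1) rows, and each variable of node i occurs in O(1 + deg(i)) rows. ■

For example, the largest instance in Table I of [3] has 1,000 nodes and 1,959 edges, and 1,437,326 constraints are reported for it. MIP_flow has 21,674.

### B. Removing the Edge Constraints

Properties (A) and (B) also follow from the equations Δx = 0, Δt = 0 and Δp = a − z, which have one row per surviving node. If y vanishes on S, then

$$(\Delta y)_i=k_i\,y_i-\sum_{j\in N(i)}y_j,\qquad\text{where }k_i=\sum_{j\in N(i)}a_j .$$

The only nonlinear term is $k_iy_i$. Linearizing it one neighbor at a time would cost deg(i) constraints. A binary encoding of $k_i$ is much cheaper, but we must obtain it without new integer variables. We proceed in three steps.

- We force continuous variables to take the 0/1 values that encode every $k_i$ (Lemma 3).
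- We use this encoding to express Laplacian equations of H (Lemma 4).
- We combine three such equations with Lemma 1 (Theorem 2).

*1) Encoding the Residual Degrees:* Let $L_i=\lceil\log_2(\deg(i)+1)\rceil$ and $D_i=2^{L_i}-1$. Then

$$\deg(i)\le D_i\le2\deg(i)<2n\qquad\text{and}\qquad L_i\le\deg(i).$$

For each node i we introduce continuous variables $g_i$, $r_{i,h}$ for $0\le h\le L_i$, and $\sigma_{i,h}$ for $1\le h\le L_i$. We abbreviate

$$R_i=r_{i,L_i},\qquad\rho_{i,h}=r_{i,h-1}+2^{h-1}.$$

For all i ∈ V and $1\le h\le L_i$, the constraints are

$$\begin{aligned}
&r_{i,0}=0,\qquad R_i=\textstyle2\sum_{j\in N(i)}a_j-D_i,&(12)\\
&\rho_{i,h}+r_{i,h}\ge2\sigma_{i,h},\quad\rho_{i,h}-r_{i,h}\ge2(1-\sigma_{i,h}),\quad0\le\sigma_{i,h}\le1,&(13)\\
&|g_i|\le2n^2a_i,\qquad\textstyle\bigl|g_i-\sum_{j\in N(i)}R_j\bigr|\le2n^2s_i.&(14)
\end{aligned}$$

One further inequality links all the nodes:

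$$\sum_i\sum_{h=1}^{L_i}\bigl(2^h\,r_{i,h-1}+4^{h-1}\bigr)\ \le\ \sum_i\bigl(2g_i-D_iR_i\bigr).\qquad(15)$$

**Lemma 3:** For every binary s, the system (12)–(15) has exactly one solution. In this solution, for all i and $1\le h\le L_i$, we have $\rho_{i,h}=|r_{i,h}|$ and $1\le|r_{i,h}|\le D_i$. Moreover, $\sigma_{i,h}=1$ if $r_{i,h}>0$, and $\sigma_{i,h}=0$ if $r_{i,h}<0$.

*Proof:* We first rewrite (15), assuming (12) and (14). Since $0\le k_i\le D_i$, the value $R_i=2k_i-D_i$ satisfies $|R_i|\le D_i<2n$. Hence (14) is equivalent to $g_i=a_i\sum_{j\in N(i)}R_j$. Exchanging the order of summation gives

$$\sum_ig_i=\sum_jR_j\sum_{i\in N(j)}a_i=\sum_jk_jR_j .$$

So the right side of (15) equals $\sum_i(2k_i-D_i)R_i=\sum_iR_i^2$.

On the left side, $2^hr_{i,h-1}+4^{h-1}=\rho_{i,h}^2-r_{i,h-1}^2$. As $r_{i,0}=0$, the inner sum for node i equals

$$R_i^2+\sum_{h=1}^{L_i}\bigl(\rho_{i,h}^2-r_{i,h}^2\bigr).$$

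Thus (15) is equivalent to

$$\sum_i\sum_{h=1}^{L_i}\bigl(\rho_{i,h}^2-r_{i,h}^2\bigr)\le0.\qquad(16)$$

*Uniqueness.* Constraints (13) imply $\rho_{i,h}\ge|r_{i,h}|$, so no term of (16) is negative. Hence every term is zero and $\rho_{i,h}=|r_{i,h}|$. That is,

$$r_{i,h-1}=|r_{i,h}|-2^{h-1}.\qquad(17)$$

This recursion determines all $r_{i,h}$ from $R_i$.

We claim that it makes $r_{i,h}$ an odd integer with $|r_{i,h}|\le2^h-1$ for $1\le h\le L_i$. The claim holds for $h=L_i$ because $D_i$ is odd when $L_i\ge1$. Suppose it holds for some h ≥ 2. Then $|r_{i,h}|$ is odd and lies in $[1,2^h-1]$, so $r_{i,h-1}$ is odd and lies in $[1-2^{h-1},\,2^{h-1}-1]$. This proves the claim.

In particular $r_{i,h}\ne0$. If $r_{i,h}>0$, then $\rho_{i,h}-r_{i,h}=0$, and (13) forces $\sigma_{i,h}=1$. If $r_{i,h}<0$, then $\rho_{i,h}+r_{i,h}=0$, and (13) forces $\sigma_{i,h}=0$.

*Existence.* Put $R_i=2k_i-D_i$, define the other $r_{i,h}$ by (17), and define σ and g as above. If $L_i\ge1$, the claim gives $|r_{i,1}|=1$, so $r_{i,0}=0$. If $L_i=0$, then i is isolated and $r_{i,0}=R_i=0$. Thus (12) holds, and so does (14).

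Constraints (13) hold because $\rho_{i,h}=|r_{i,h}|\ge1$. Finally, (16) holds with equality, and therefore (15) holds. ■

*2) Laplacian Equations:* Let y be a vector of variables, and let b be a vector of affine expressions. Put M = 4n³. The block Λ(y, b) has its own continuous variables $w_{i,h}$ for $0\le h\le L_i$. We abbreviate $v_{i,h}=w_{i,h-1}+2^{h-1}y_i$. For all i ∈ V and $1\le h\le L_i$, the constraints of the block are

$$\begin{aligned}
&0\le y_i\le n^2a_i,\qquad w_{i,0}=0,&(18)\\
&|w_{i,h}-v_{i,h}|\le M(1-\sigma_{i,h}),\qquad|w_{i,h}+v_{i,h}|\le M\sigma_{i,h},&(19)\\
&\textstyle\bigl|w_{i,L_i}+D_iy_i-2\sum_{j\in N(i)}y_j-2b_i\bigr|\le Ms_i.&(20)
\end{aligned}$$

**Lemma 4:** Let s be binary, let (12)–(15) hold, and suppose that b vanishes on S. Then y extends to a solution of Λ(y, b) if and only if y ∈ [0, n²]ⁿ, y vanishes on S, and $(\Delta y)_i=b_i$ for all i ∈ V∖S.

*Proof:* The first two conditions are the bounds on y in (18), so assume that they hold. We show that the constraints on w in (18) and (19) have the unique solution $w_{i,h}=r_{i,h}y_i$.

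This is true for h = 0. If it is true for h − 1, then Lemma 3 gives

$$v_{i,h}=\rho_{i,h}\,y_i=|r_{i,h}|\,y_i .$$

One of the two constraints in (19) has right side zero. It forces $w_{i,h}=v_{i,h}$ if $r_{i,h}>0$, and $w_{i,h}=-v_{i,h}$ if $r_{i,h}<0$. In both cases $w_{i,h}=r_{i,h}y_i$. The other constraint then reads $2|r_{i,h}|y_i\le M$, which holds because $|r_{i,h}|<2n$ and $y_i\le n^2$.

Consequently $w_{i,L_i}+D_iy_i=2k_iy_i$. For i ∉ S, constraint (20) is therefore the equation $(\Delta y)_i=b_i$. For i ∈ S we have $y_i=b_i=0$, and (20) reads $2\sum_{j\in N(i)}y_j\le M$, which always holds. ■

*3) The Formulation:* Let p be a vector of n further continuous variables. The formulation MIP_deg consists of (6)–(8), (12)–(15), and the three blocks

$$\Lambda(x,0),\qquad\Lambda(t,0),\qquad\Lambda(p,\,a-z).$$

We can now prove the main result.

**Theorem 2:** For every undirected graph G and every β ∈ [0,1], MIP_deg is an exact formulation. In particular, its optimal solutions give minimum β-vertex disruptors. It has

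1. n binary variables;
2. O(n log(2 + m/n)) continuous variables and constraints;
3. O(m + n) nonzero coefficients.

All coefficients and right-hand sides are integers of magnitude O(n³). Given G and K, the formulation can be written down in O(m + n) arithmetic operations.

*Proof:* Consider a solution with s binary. By (6), the vector a − z vanishes on S, so Lemma 4 applies to all three blocks. It gives Δx = Δt = 0, which is (A). It also gives Δp = a − z on V∖S. Summing this over a component gives (B). Lemma 1 and (8) now show that $\mathcal P(H)\le K$.

Conversely, let S be a disruptor. Take the canonical x, z, t, which satisfy (6)–(8). Take the solution of (12)–(15) from Lemma 3. Take p from Lemma 2 and extend it by zero on S. The vectors x, t, p lie in [0, n²]ⁿ, vanish on S, and satisfy their Laplacian equations. By Lemma 4, they extend to solutions of the three blocks.

It remains to bound the size. Let $L=\sum_iL_i$. There are O(n + L) continuous variables and constraints, and by concavity of the logarithm,

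$$L\le n+\sum_i\log_2(\deg(i)+1)\le n+n\log_2(1+2m/n).$$

The rows (12), (14) and (20) of node i have O(1 + deg(i)) nonzeros. The three rows (7), (8) and (15) have O(n + L) nonzeros, and every other row has O(1). Since $L\le\sum_i\deg(i)=2m$, the total is O(m + n).

The constant term in (15) is at most $\sum_i4^{L_i}\le4n^3$, and all other data are O(n³) by inspection. The rows can be listed directly from the adjacency lists, with a constant amount of work per row and per nonzero. ■

**Corollary 1:** The size bounds of Theorems 1 and 2 also hold for the β-vertex disruptor problem with arbitrary node costs in the objective, and for k-CND, on every undirected graph.

*Proof:* Node costs change only the objective. For k-CND, delete (8). The two proofs show that, for every binary s, the minimum of $\sum_i(t_i-a_i)$ over the remaining constraints is $2\mathcal P(H)$. It therefore suffices to minimize this expression subject to $\sum_is_i\le k$. ■

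### C. Linear Relaxations

Theorem 2 of [3] shows that the sparse metric formulation has the same relaxation bound as IP_vd. We make no such claim for MIP_flow or MIP_deg, whose large coefficients can make the relaxation weak. The bound of IP_vd can, however, be recovered by cutting planes in the variables s alone. The following proposition restates the shortest-path argument of [3] in that form.

For s ∈ [0,1]ⁿ, give each edge (u, v) the length $s_u+s_v$. Let $\delta_s$ denote shortest-path distance, and put

$$\Phi(s)=\sum_{i<j}\min\{1,\delta_s(i,j)\}.$$

**Proposition 1:** A point s ∈ [0,1]ⁿ extends to a solution of the relaxation of IP_vd if and only if $\Phi(s)\ge(1-\beta)\binom n2$. If it does not extend, then a linear inequality in s that it violates, and that is valid for all β-vertex disruptors, can be found in O(mn + n² log n) time.

*Proof:* In the relaxation, (2), (3) and $d_{ij}\le1$ imply $d_{ij}\le\min\{1,\delta_s(i,j)\}$. These upper bounds themselves satisfy (2), (3) and (5). Together with (4), this proves the equivalence.

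For separation, run Dijkstra's algorithm from every node. For each pair with $\delta_s(i,j)<1$, regard the length of the shortest path found as a linear function of the node variables. For every other pair, take the constant 1. The sum ψ of these functions is at least Φ on [0,1]ⁿ and equals Φ at the given point. Hence $\psi\ge(1-\beta)\binom n2$ is valid and violated. Its coefficients are obtained by counting descendants in the shortest-path trees, in O(n) time per tree. ■

These cuts are not needed for exactness, and they are not included in our size bounds.

## IV. LOWER BOUNDS

In this section β is fixed with 0 < β < 1, and n is sufficiently large. Recall that s is the only integer vector in an exact formulation.

Let λ be the largest integer with $\binom\lambda2\le K$, so that $\lambda=(\sqrt\beta+o(1))n$. If H has only one component with more than one node, then S is a disruptor exactly when that component has at most λ nodes. Put

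$$\tau=\Bigl\lfloor\tfrac n4\min\{\sqrt\beta,\ 1-\sqrt\beta\}\Bigr\rfloor .$$

Then τ = Θ(n) and $2\le2\tau\le\lambda\le n-1-2\tau$.

### A. Number of Inequalities

**Theorem 3:** For fixed 0 < β < 1 and all large n, there is a tree on n nodes for which every exact formulation has Ω(n) inequalities. This holds for arbitrary real coefficients, even if equations and the bounds 0 ≤ s ≤ 1 are not counted.

*Proof:* The tree has a center c, paths $c,u_i,v_i$ for i ∈ [1..2τ], and n − 1 − 4τ further leaves adjacent to c. Fix a set B of λ − 2τ of these further leaves. For each T ⊆ [1..2τ] with |T| = τ, let $s^T$ remove all nodes except

$$\{c\}\cup B\cup\{u_i,v_i:i\in T\}.$$

The survivors form a connected graph on λ + 1 nodes, so $s^T$ is not a disruptor.

Let T ≠ T′ be two such sets, and let e = |T∖T′| = |T′∖T| ≥ 1. Define s′ and s″ as follows. Both keep c, B, and the nodes $u_i,v_i$ for i ∈ T ∩ T′. In addition:

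- s′ keeps $u_i$ for i ∈ T∖T′ and $v_i$ for i ∈ T′∖T;
- s″ keeps $v_i$ for i ∈ T∖T′ and $u_i$ for i ∈ T′∖T.

All other nodes are removed. In both residual networks, the component of c has λ + 1 − e ≤ λ nodes and the other survivors are isolated. Thus s′ and s″ are disruptors. Moreover, $s^T+s^{T'}=s'+s''$.

Take an exact formulation and discard the bounds 0 ≤ s ≤ 1, which does not affect exactness. Suppose that q inequalities remain. They define, with the equations, a polyhedron Q. Let P be its projection onto the variables s.

No $s^T$ lies in P, but the midpoint of any two of them does. Hence an inequality valid for P is violated by at most one $s^T$. Every description of P by inequalities therefore has at least $\binom{2\tau}{\tau}\ge2^\tau$ of them.

On the other hand, Q has at most $2^q$ nonempty faces, and distinct facets of P have distinct faces of Q as preimages. So P is described by at most $2^q$ inequalities and at most n equations. It follows that $2^q+2n\ge2^\tau$, and q = Ω(n). ■

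### B. Number of Nonzeros

**Theorem 4:** Fix 0 < β < 1, ε > 0 and α > 0. For all large n and every m with $n\le m\le n^{2-\varepsilon}$, there is a graph with n nodes and m edges that has the following property. Every exact formulation whose coefficients and right-hand sides are integers of magnitude at most $n^\alpha$ has Ω(m) nonzero coefficients.

*Proof:* Take a center c, two sets U and U′ of τ nodes each, and n − 1 − 2τ leaves. Join c to the leaves and to all of U. Then add any set F of μ = m − (n − 1 − τ) edges between U and U′. Since m ≥ n, we have mτ/n ≤ μ ≤ m. The number of choices of F is

$$\binom{\tau^2}{\mu}\ge(\tau^2/\mu)^\mu=2^{\Omega(m\log n)}.$$

For u ∈ U and u′ ∈ U′, remove every node except c, u, u′ and λ − 2 fixed leaves. The component of c has λ + 1 nodes if (u, u′) ∈ F, and λ nodes otherwise. So the removed set is a disruptor exactly when (u, u′) ∉ F. Consequently, no linear system is an exact formulation for two different sets F.

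Suppose that each of these graphs has a formulation of the stated kind with at most Z nonzeros, where Z ≤ m. Delete the continuous variables that do not occur. Delete also the rows with no nonzero coefficient; they hold trivially because the system is feasible.

At most Z rows and n + Z columns remain. The system is then specified by O(Z log n) bits, which give the position and value of each nonzero and the type and right-hand side of each row. Comparing with the number of sets F gives Z = Ω(m). ■

## V. CONCLUSION

The β-vertex disruptor problem on an undirected network has an exact formulation with n binary variables, O(n log(2 + m/n)) constraints and O(m + n) nonzeros. For fixed 0 < β < 1 and no additional integer variables, the number of constraints is worst-case optimal up to a constant factor on networks with O(n) edges, and up to a logarithmic factor in general. The number of nonzeros is optimal up to a constant factor under the assumptions of Theorem 4.

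Two questions remain open. One is whether O(n) constraints suffice on dense networks. The other is how the new models perform in a branch-and-cut code together with the cuts of Proposition 1; we have not run computational experiments.
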